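\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\G}{\mathcal G}
\newcommand{\NN}{\mathcal N}
\newcommand{\ii}{\mathrm i}
\newcommand{\dK}{d_{\rm K}}
\newcommand{\dW}{d_{\rm W}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Cp}{Cap}

\begin{document}

\title[Stein's method and the dilute cubic model]{Stein's method and the cubic Ising model\\ on sparse random hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

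\begin{abstract}
We study the ferromagnetic Ising model with three- and two-body interactions, in a nonnegative field, on an Erd\H{o}s--R\'enyi hypergraph with fixed mean degrees. We prove that the expected Kolmogorov distance between the quenched law of the standardized magnetization and the normal law is of exact order $n^{-1/2}$ whenever the model has a unique phase and this phase is linearly stable. This condition is open. For all mean degrees, two-body couplings and fields, including zero field, it holds for almost every three-body coupling. If the cavity equation has no marginal solution, a bound of order $n^{-1/2}\log n$ holds even where phases coexist, with no conditioning on a phase. In zero field we show that the transition out of the paramagnetic phase is of first order, and we verify the second hypothesis on compact parts of the transition curve for large fixed mean degrees. The proofs combine Stein's method with a cavity expansion controlled by Ginibre's inequality.

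\medskip\noindent
{\bf Mathematics Subject Classifications (2020):} 60F05, 82B20, 82B26, 82B44, 05C80.

\noindent
{\bf Keywords:} Berry--Esseen bound, Stein's method, cavity method, cubic Ising model, random hypergraph, first-order phase transition.
\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Introduction}

Stein's method converts an approximate integration by parts formula into a rate of convergence \cite{Stein}. For mean-field spin systems the formula comes from resampling one spin, and it closes because the field acting on that spin is a function of the magnetization. Eichelsbacher \cite{Ei24} carried this out for the cubic mean-field model, whose energy per site is $-\frac K3m^3-\frac J2m^2$. He obtained Berry--Esseen bounds of order $n^{-1/2}$ away from the first-order transition curve found in \cite{CMO}, and on that curve after conditioning on one of the two phases. The phase diagram with an external field is given in \cite{CD}.

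One motivation named in \cite{Ei24} is that three-body interactions describe systems on hypergraphs. The aim of this paper is to prove Berry--Esseen bounds on sparse random hypergraphs, where a typical spin takes part in boundedly many interactions, without assuming high temperature.

\medskip
Fix $p\ge3$, mean degrees $c_k>0$ and couplings $J_k\ge0$ for $2\le k\le p$, and a field $h\ge0$. \emph{Throughout we assume $J_3>0$.} The \emph{dilute cubic model} is the case $p=3$, where we also write $K=J_3$ and $J=J_2$. Let $G_{N,n}$ be the hypergraph on $\{1,\dots,N\}$ in which every ordered $k$-tuple is a hyperedge with an independent Poisson multiplicity of mean $c_k/(kn^{k-1})$, and put $G_n=G_{n,n}$. For a hypergraph $G$ on $N$ vertices and $\sigma\in\{-1,1\}^N$ consider
\begin{equation}\label{Ham}
H_G(\sigma)=-\sum_{a\in G}J_{|a|}\sigma_a-hS,\qquad \sigma_a=\prod_{i\in a}\sigma_i,\qquad S=\sum_{i=1}^N\sigma_i .
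\end{equation}
For $p=3$ the mean of $H_{G_n}$ is the Hamiltonian of \cite{Ei24} with parameters $(c_3K,c_2J)$. With $\theta_k=\tanh J_k$ we normalize the partition function as
$$
Z_G=2^{-N}\sum_\sigma e^{hS}\prod_{a\in G}(1+\theta_{|a|}\sigma_a).
$$
We write $\la\cdot\ra$ for the Gibbs expectation, $\la\cdot\,;\cdot\ra$ for the Gibbs covariance, and $\E,\PP$ for the law of the hypergraph. On $G_n$ let
$$
W_n=\frac{S-\la S\ra}{\la S;S\ra^{1/2}},\qquad
\dK(W_n,\NN)=\sup_{z}\big|\la 1_{\{W_n\le z\}}\ra-\PP(\NN\le z)\big|,
$$
with $\NN$ standard normal. This distance is \emph{quenched}: it is a function of $G_n$.

The order parameter is now the empirical law $\rho_G$ of the local magnetizations $m_i=\la\sigma_i\ra$, and the mean-field equation becomes a cavity equation for probability measures. A solution that maximizes the Bethe functional is called a phase. Our main results are the following.
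\begin{itemize}
\item If there is one phase and it is linearly stable, then $\E\,\dK(W_n,\NN)$ is of exact order $n^{-1/2}$. The hypothesis holds on an open set which, for any values of the other parameters, contains almost every $J_3$ (Theorem \ref{BE}).
\item If no solution of the cavity equation is marginal, then $\E\,\dK(W_n,\NN)\le Cn^{-1/2}\log n$, however many phases there are (Theorem \ref{coex}). In contrast to \cite{Ei24}, no conditioning is needed at coexistence.
\item For $p=3$ and $h=0$ the boundary of the paramagnetic region is a first-order transition. The second result applies on compact parts of it once the mean degrees exceed a constant (Theorem \ref{cubic}).
\end{itemize}

\medskip
For two-body interactions much is known. The pressure on locally tree-like graphs was found in \cite{DM} and a quenched central limit theorem in \cite{GGHP}, both by the GHS inequality. In a positive field, rates follow from the Lee--Yang theorem, see \cite{LPRS}. The critical law on sparse random graphs was identified in \cite{PS}. Graphs of growing degree are treated in \cite{KLS,DeM}, and annealed dilute models in \cite{ADS,Ei26}. With a three-body term the FKG and GHS inequalities and the Lee--Yang theorem are all lost. General central limit theorems that allow such terms, as in \cite{FXZ}, require high temperature. We know of no earlier central limit theorem for \eqref{Ham} at arbitrary fixed mean degrees and low temperature. The model was studied by physicists in \cite{FMRWZ}. Barbier, Chan and Macris \cite{BCM} proved concentration of its overlaps and left open the cavity formula for its pressure. We need that formula as a tool and include a proof.

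Resampling one spin does not give a closed regression identity here. Instead we split the error in Stein's identity into one term per vertex. After removing a ball around a vertex, we express its term linearly through the terms at the boundary of the ball, and stability makes this recursion a contraction. The difficulty is that the quadratic remainder must be $O(1/n)$, while bounds on two-point correlations give only $O(n^{-1/2})$, the size of the main term. Ginibre's inequality supplies the missing factor. Stein's method and the cavity method were combined earlier, for spin glasses at high temperature, by Chatterjee \cite{Ch}.

\medskip
Section 2 collects correlation inequalities and the form of Stein's method that we use. Section 3 treats the cavity equation. In Section 4 we state the theorems and carry out the cavity expansion. Section 5 identifies the pressure and proves concentration of the magnetization, and Section 6 deals with the phase diagram.

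\section{Correlation inequalities and Stein's method}

\subsection{Correlation inequalities}
A \emph{ferromagnet} is a law on $\{-1,1\}^N$ proportional to $\exp(\sum_AJ_A\sigma_A)$ with all $J_A\ge0$. Let $\sigma'$ be an independent copy of $\sigma$. The brackets and the norms $\|\cdot\|_q$ also refer to the pair $(\sigma,\sigma')$. Put
$$
\tilde\sigma_i=\sigma_i-\la\sigma_i\ra,\qquad \tau_i=\sigma_i-\sigma_i',\qquad Q=\sum_i\tau_i .
$$

\begin{theorem}[Griffiths, Kelly and Sherman, Ginibre \cite{KS,Gi}]
Every ferromagnet satisfies:
\begin{itemize}
\item[(G1)] $\la\sigma_A\ra\ge0$ and $\la\sigma_A;\sigma_{A'}\ra\ge0$, so that $\la\sigma_A\ra$ increases with each coupling.
\item[(G2)] If $\la\cdot\ra'$ has real couplings with $|J'_A|\le J_A$, then $|\la\sigma_A\ra'|\le\la\sigma_A\ra$.
\item[(G3)] $\la\tau_{i_1}\cdots\tau_{i_l}\ra\ge0$ for all indices, distinct or not.
\end{itemize}
\end{theorem}

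The next consequence controls all remainders. Note that the absolute values are inside the sums.

\begin{lemma}\label{abs}
Let each of $\xi,\zeta$ be one of the families $(\tilde\sigma_i)$, $(\tilde\sigma_i')$, $(\tilde\sigma_i\tilde\sigma_i')$. For every ferromagnet and every complex function $F(\sigma,\sigma')$,
$$
\sum_i|\la\xi_iF\ra|\le2\|Q\|_2\|F\|_2,\qquad
\sum_{i,j}|\la\xi_i\zeta_jF\ra|\le8\|Q\|_4^2\|F\|_2 .
$$
\end{lemma}

\begin{proof}
By Cauchy--Schwarz it suffices to bound $\|\sum z_i\xi_i\|_2$ and $\|\sum z_{ij}\xi_i\zeta_j\|_2$ for coefficients of modulus at most one. The covariances $C_{ij}=\la\sigma_i;\sigma_j\ra$ are nonnegative with sum $\|Q\|_2^2/2$. Hence $\|\sum z_i\tilde\sigma_i\|_2\le\|Q\|_2$ and $\|\sum z_{ij}\tilde\sigma_i\tilde\sigma_j'\|_2\le\|Q\|_2^2$. By (G3), $\|\sum z_{ij}\tau_i\tau_j\|_2^2\le\la Q^4\ra$. The average of $\tau_i\tau_j$ over $\sigma'$ is $\tilde\sigma_i\tilde\sigma_j+C_{ij}$, so $\|\sum z_{ij}\tilde\sigma_i\tilde\sigma_j\|_2\le2\|Q\|_4^2$. In the remaining cases, up to exchanging the copies, every factor contains $\tilde\sigma$. Condition on $\sigma'$ and absorb the numbers $\tilde\sigma_i'\in[-2,2]$ into the coefficients.
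\end{proof}

\subsection{Normal approximation}
We use Stein's identity with exponential test functions, following Tikhomirov \cite{Ti}. The isolated vertices of $G_n$ will provide the smoothing.

\begin{lemma}\label{stein}
Let $S$ be the sum of a bounded random variable $S^\circ$ with variance $V^\circ$ and of $N_0\in[\iota n,n]$ independent spins of mean $\tanh h$, independent of $S^\circ$. Let $W$ be the standardization of $S$, and put
$$
\mathcal D(t)=\big|\la(S^\circ-\la S^\circ\ra)e^{\ii tS^\circ}\ra-\ii tV^\circ\la e^{\ii tS^\circ}\ra\big| .
$$
Then, with $c,C>0$ depending only on $\iota>0$ and $h$,
$$
\dK(W,\NN)\le\frac C{\sqrt n}+C\int_0^1\frac{e^{-cnt^2}}t\int_0^t\mathcal D(u)\,du\,dt .
$$
\end{lemma}

\begin{proof}
The characteristic function $\psi$ of $S^\circ-\la S^\circ\ra$ satisfies $|\psi'(t)+tV^\circ\psi(t)|=\mathcal D(t)$. Therefore $|\psi(t)-e^{-V^\circ t^2/2}|\le\int_0^t\mathcal D$ for $t\ge0$. For $0\le t\le t_0(h)\le 1$, the characteristic function of the centered sum of the $N_0$ spins is bounded by $e^{-cnt^2}$ and is within $Cnt^3e^{-cnt^2}$ of its Gaussian counterpart. Multiply and apply Esseen's smoothing inequality \cite[XVI.3]{Fe} on $[-t_0,t_0]$, noting that $S$ has variance at least $cn$.
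\end{proof}

\subsection{Poisson calculus}
We use the Mecke formula, the perturbation formula and the Poincar\'e inequality for Poisson processes \cite[Chapters 4, 18, 19]{LP}. If $N_k$ is the number of $k$-tuples in $G_n$ and $\nabla_kf$ is the change of $f(G_n)$ on adding a uniform $k$-tuple, the last two read
\begin{equation}\label{poisson}
\frac{d}{dc_k}\E f=\frac nk\E\nabla_kf=\frac{\Cov(f,N_k)}{c_k},\qquad
\Var f\le\sum_k\frac{c_kn}k\E(\nabla_kf)^2 .
\end{equation}
In particular $\Var\log Z_{G_n}=O(n)$ for every real field. The variance is also $O(n)$ for a \emph{local sum}, that is, a sum over vertices or hyperedges of a function of their neighbourhood of fixed radius which is polynomially bounded in the size of that neighbourhood.

\section{Facts on the cavity equation}

Let $\mathcal M$ be the compact space of probability measures on $[0,1]$, with Wasserstein distance $\dW$, stochastic order $\preceq$ and mean $m(\nu)$. Given $\nu\in\mathcal M$, let $X_1,X_2,\dots$ be independent with law $\nu$. Let $(Y_a)$ be a Poisson process with intensity $\sum_kc_k\,\mathrm{Law}(\theta_kX_1\cdots X_{k-1})$. Define
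\begin{align*}
T\nu&=\mathrm{Law}\Big(\tanh\big(h+\textstyle\sum_a\artanh Y_a\big)\Big),\\
\Phi(\nu)&=\E\log\Big(\frac12\sum_{\sigma=\pm1}e^{h\sigma}\prod_a(1+\sigma Y_a)\Big)-\sum_kc_k\frac{k-1}k\,\E\log(1+\theta_kX_1\cdots X_k).
\end{align*}
Both are jointly continuous in $\nu$ and the parameters, and $T\nu$ increases with $\nu$, $h$ and $\theta_k$. The \emph{cavity equation} is $T\nu=\nu$. Its solutions, the fixed points, form a compact set, which contains $\lim_rT^r\delta_0$. Put
$$
P=\max\{\Phi(\nu):T\nu=\nu\}.
$$
A fixed point attaining this maximum is a \emph{phase}. At a fixed point the Mecke formula gives
\begin{equation}\label{deriv}
\partial_h\Phi(\nu)=m(\nu),\qquad
\partial_{\theta_3}\Phi(\nu)=\frac{c_3}3\,\E\frac{X_1X_2X_3}{1+\theta_3X_1X_2X_3}.
\end{equation}

A \emph{block} $B$ is a finite hypergraph whose vertices are divided into an interior $U$, containing a root $o$, and non-isolated boundary vertices numbered $1,\dots,d$. Let $|B|$ be the number of hyperedges plus $|U|$, so that $d\le p|B|$. For $x\in[0,1]^d$ let $[\cdot]_x$ be the Gibbs measure on $B$ in which the interior spins feel the field $h$ and the boundary spins are a priori independent with means $x_l$. Put
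$$
f_B(x)=[\sigma_o]_x,\qquad w_l=\partial_lf_B(x),\qquad \bar w_l=w_l|_{x_l=0},\qquad
\omega_\nu(B)=\int\sum_l\bar w_l\,d\nu^{\otimes d}.
$$
With brackets taken at $x_l=0$ we have $f_B=([\sigma_o]+x_l[\sigma_o\sigma_l])/(1+x_l[\sigma_l])$. Hence (G1) gives
\begin{equation}\label{moebius}
0\le\bar w_l/4\le w_l\le\bar w_l\le1 .
\end{equation}
Changing one coordinate at a time, we obtain
\begin{equation}\label{hybrid}
f_B(x')-f_B(x)=\sum_l\hat w_l\,(x_l'-x_l),\qquad \bar w_l/4\le\hat w_l\le\bar w_l ,
\end{equation}
where $\bar w_l$ is evaluated at $(x_1',\dots,x_{l-1}',x_{l+1},\dots,x_d)$ and so does not depend on $(x_l,x_l')$.

Let $\TT_r$ be the Galton--Watson hypertree of depth $r$ in which a vertex has a Poisson$(c_k)$ number of $k$-edges, each with $k-1$ children. It is a block with generation $r$ as boundary. If $X$ has independent coordinates of law $\nu$, then $f_{\TT_r}(X)$ has law $T^r\nu$. Put $\kappa_r(\nu)=\E\sum_l\partial_lf_{\TT_r}(X)$.

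\begin{lemma}\label{lambda}
For each fixed point $\nu$ there is $\lambda=\lambda(\nu)\ge0$ such that, for all $r\ge1$,
$$
\lambda^r/4\le\kappa_r(\nu)\le4\lambda^r,\qquad \lambda^r/4\le\E\,\omega_\nu(\TT_r)\le16\lambda^r .
$$
It depends continuously on the fixed point and the parameters.
\end{lemma}

\begin{proof}
Apply the chain rule at generation $r$ of $\TT_{r+s}$. By \eqref{moebius}, the derivative of the root value with respect to a value in generation $r$ changes by at most a factor $4$ if that value is replaced by an independent copy. Thus $\kappa_r\kappa_s/4\le\kappa_{r+s}\le4\kappa_r\kappa_s$. Fekete's lemma gives the first pair of bounds, and \eqref{moebius} gives the second. Continuity follows from these bounds and the continuity of each $\kappa_r$.
\end{proof}

We call $\nu$ \emph{stable}, \emph{marginal} or \emph{unstable} according as $\lambda<1$, $\lambda=1$ or $\lambda>1$. The number $\lambda$ takes the place of $(1-m^2)(J+2Km)$ in the mean-field model. A parameter is \emph{regular} if it has exactly one phase and this phase is stable. For stable $\nu$ the susceptibility
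$$
\chi(\nu)=\sum_{r\ge0}\E\sum_l(1-X_l^2)\,\partial_lf_{\TT_r}(X)
$$
is finite; the term $r=0$ is $\E(1-X_1^2)$. With $g(B)=\int f_B\,d\nu^{\otimes d}$, formula \eqref{hybrid} for two independent copies of $X$ gives
\begin{equation}\label{endog}
\E\,|f_{\TT_r}(X)-g(\TT_r)|\le16\lambda^r .
\end{equation}
So stable fixed points are endogenous in the sense of \cite{AB}.

\begin{lemma}\label{ascent}
If $\nu\preceq T\nu$ or $T\nu\preceq\nu$, then $T^r\nu$ converges to a fixed point $\nu_\infty$, and $\Phi(\nu)\le\Phi(\nu_\infty)\le P$.
\end{lemma}

\begin{proof}
The iterates are monotone, so it suffices to show $\Phi(T\nu)\ge\Phi(\nu)$. Let $\nu_s=(1-s)\nu+sT\nu$, and let $\psi_k(\mu_1,\dots,\mu_k)$ be the integral of $\log(1+\theta_kx_1\cdots x_k)$ against $\mu_1\otimes\dots\otimes\mu_k$. Adding a point $y$ to $(Y_a)$ changes the first logarithm in $\Phi(\nu_s)$ by $\log(1+yX)$, where $X$ has law $T\nu_s$. Hence
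$$
\frac d{ds}\Phi(\nu_s)=\sum_kc_k(k-1)\,\psi_k(T\nu_s-\nu_s,\,T\nu-\nu,\,\nu_s,\dots,\nu_s).
$$
If $\nu\preceq T\nu$, then $\nu_s\preceq T\nu\preceq T\nu_s$. In the other case all these inequalities are reversed. Since $\partial_x\partial_y\log(1+zxy)\ge0$ for $z\ge0$, the derivative is nonnegative in both cases.
\end{proof}

In particular, suppose that $\nu$ is a fixed point and that we change only $h$ or only $\theta_3$. Then the quantities at the new parameter satisfy
\begin{equation}\label{envelope}
P'\ge\Phi'(\nu).
\end{equation}

\begin{lemma}\label{aestable}
Let $s$ denote either $h$ or $\theta_3$. Let $\pi_s$, for $s$ in an interval, be an increasing family of fixed points. Then for almost every $s$ the measure $\pi_s$ is stable or equals $\delta_0$.
\end{lemma}

\begin{proof}
Take $s$ at which $m(\pi_s)$ has a finite derivative and $\pi=\pi_s\ne\delta_0$. Let $T$ be the operator at $s$, and let $\pi'=\pi_{s+\delta}$ with $\delta\downarrow0$. Then $\pi\preceq T\pi'\preceq\pi'$ and $\dW(\pi,\pi')=m(\pi')-m(\pi)\le C\delta$. Also $m(\pi')-m(T\pi')\ge c\delta$. To see this, restrict to the event that the root has no hyperedge if $s=h$, or exactly one, a triple, if $s=\theta_3$. A monotone coupling in \eqref{hybrid} now gives
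$$
m(T^r\pi')-m(T^{r+1}\pi')\ge\tfrac14\big(\kappa_r(\pi)-o(1)\big)c\delta .
$$
The left sides sum to at most $m(\pi')-m(\pi)$. Therefore $\sum_r\kappa_r(\pi)\le4C/c$, and $\lambda(\pi)<1$.
\end{proof}

\section{Berry--Esseen bounds for the dilute cubic model}

Constants may depend on the parameters but not on $n$.

\begin{theorem}[Optimal quenched Berry--Esseen bound]\label{BE}
{\bf (1).} At a regular parameter with phase $\pi$ there are constants $c,C>0$ such that
$$
\frac c{\sqrt n}\le\E\,\dK(W_n,\NN)\le\frac C{\sqrt n}\qquad(n\ge1).
$$
Moreover $\rho_{G_n}\to\pi$, $\la S\ra/n\to m(\pi)$ and $\la S;S\ra/n\to\chi(\pi)$ in probability.

{\bf (2).} The regular parameters form a relatively open set. For any values of the other parameters, including $h=0$, Lebesgue almost every $J_3>0$ is regular.
\end{theorem}

\begin{theorem}[Berry--Esseen bound without conditioning]\label{coex}
{\bf (1).} At every parameter and for all $\eta,A>0$ there is $C$ such that
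$$
\PP\Big(\la1_{\{|S-\la S\ra|>\eta n\}}\ra>n^{-A}\Big)\le\frac{C\log n}{\sqrt n}\qquad(n\ge2).
$$

{\bf (2).} If no fixed point is marginal, then, whatever the number of phases,
$$
\E\,\dK(W_n,\NN)\le\frac{C\log n}{\sqrt n}\qquad(n\ge2).
$$
\end{theorem}

For $h=0$ the measure $\delta_0$ is a fixed point, and $\Phi(\delta_0)=0$.

\begin{theorem}[The cubic model in zero field]\label{cubic}
Let $p=3$ and $h=0$. Let $\mathcal R$ be the set of $(K,J)$ with $P=0$, and let $\gamma$ be its boundary relative to $(0,\infty)\times[0,\infty)$.

{\bf (1).} On $\mathcal R$ we have $c_2\tanh J<1$. Every point of $\mathcal R\setminus\gamma$ is regular, with phase $\delta_0$ and $\chi(\delta_0)=(1-c_2\tanh J)^{-1}$.

{\bf (2).} On $\gamma$ the phase $\delta_0$ coexists with a phase of mean at least $(1-c_2\tanh J)/(c_3\tanh K)$. If $c_2>1$, then $\gamma$ contains a point $(K,J)$ for every $K>0$ with $c_3\tanh K<1$.

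{\bf (3).} For $0<K_1<K_2$ there is $c_0$ with the following property. If $c_2,c_3\ge c_0$, then no fixed point is marginal at the points of $\gamma$ with $K_1\le c_3K\le K_2$.
\end{theorem}

\begin{remark}
In the mean-field model both phases carry positive weight on the coexistence curve \cite{CMO}, so the standardized magnetization has a two-point limit there. Theorems \ref{coex} and \ref{cubic} show that dilution makes the limit Gaussian on the parts of $\gamma$ covered by (3). The mechanism behind Theorem \ref{coex}(1) is the rounding by disorder of Aizenman and Wehr \cite{AW}. We do not determine the probability with which each state is selected, or whether the logarithm is necessary. We also do not treat marginal phases.
\end{remark}

\begin{proof}[Proof of Theorem \ref{coex}, part (1)]
For $s>0$ put
$$
R_s=\log Z_{G_n}(h+s)-\log Z_{G_n}(h-s),\qquad \Delta_s=\frac{\la S\ra_{h+s}-\la S\ra_{h-s}}n ,
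$$
where $h-s$ may be negative. Clearly $|R_s|\le2sn$. By (G2), adding a triple $a$ changes $R_s$ by
$$
\log\frac{1+\theta_3\la\sigma_a\ra_{h+s}}{1+\theta_3\la\sigma_a\ra_{h-s}}\ge\frac{\theta_3}2\big(\la\sigma_a\ra_{h+s}-\la\sigma_a\ra_{h-s}\big).
$$
The average of $\sigma_a$ over $a$ is $(S/n)^3$. The laws of $S$ at the two fields are stochastically ordered, and $x^3-y^3\ge(x-y)^3/4$ for $x\ge y$. Jensen's inequality and \eqref{poisson} give
\begin{equation}\label{round}
\frac{\theta_3n}{24}\,\E\Delta_s^3\le\frac d{dc_3}\E R_s=\frac{\Cov(R_s,N_3)}{c_3}\le Csn^{3/2}.
\end{equation}
So $\PP(\Delta_s>\eta/2)\le C\eta^{-3}s\sqrt n$. By convexity, $\la e^{\pm s(S-\la S\ra)}\ra\le e^{sn\Delta_s}$. Thus, if $\Delta_s\le\eta/2$, the event $|S-\la S\ra|>\eta n$ has Gibbs mass at most $2e^{-sn\eta/2}$. Take $s=2(A+1)\log n/(\eta n)$.
\end{proof}

Let $\iota=\frac12\exp(-\sum_kc_k)$. A hypergraph on $n$ vertices is \emph{$(\eta,A)$-pure} if it has at least $\iota n$ isolated vertices and $\la1_{\{|S-\la S\ra|>\eta n\}}\ra\le n^{-A}$. The number of isolated vertices is a local sum with mean asymptotic to $2\iota n$. Hence
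\begin{equation}\label{pure}
\PP\big(G_n\text{ is not $(\eta,A)$-pure}\big)\le Cn^{-1/2}\log n .
\end{equation}
Let $\G_0=\G_0(\nu,\eta,A)$ be the set of $(\eta,A)$-pure $G$ with $\dW(\rho_G,\nu)<\eta$. Both Berry--Esseen bounds follow from the next proposition.

\begin{proposition}\label{local}
Let $\nu\in\mathcal M$. In each of the following cases there are $\eta,A,C>0$ for which the stated bound holds.
\begin{itemize}
\item[(i)] If $\nu$ is not a fixed point, or is an unstable one, then $\PP(G_n\in\G_0)\le C/n$.
\item[(ii)] If $\nu$ is a stable fixed point, then $\E[\dK(W_n,\NN);G_n\in\G_0]\le C/\sqrt n$.
\end{itemize}
\end{proposition}

We prepare its proof with three lemmas. Two hypergraphs are \emph{$\ell$-close} if, up to isomorphism, they differ by at most $\ell$ insertions or deletions of a hyperedge or an isolated vertex. Let $\G_\ell$ be the set of hypergraphs that are $\ell$-close to a member of $\G_0$.

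\begin{lemma}\label{close}
For every $L$ there is $A$ such that the following holds for each $\eta>0$ and all large $n$. If $G$ is $(\eta,A)$-pure and $G'$ is $(L\log n)$-close to $G$, then $\dW(\rho_G,\rho_{G'})\le10\eta$, and on $G'$
\begin{equation}\label{moments}
1\le\|Q\|_2\le5\eta n,\qquad\|Q\|_4^2\le5\eta n\|Q\|_2,\qquad\|Q^3\|_2\le5\eta n\|Q\|_4^2 .
\end{equation}
\end{lemma}

\begin{proof}
One operation changes Gibbs probabilities by a bounded factor and $S$ by at most one. So for large $A$ the event $|S-\la S\ra_G|>2\eta n$ has mass at most $n^{-10}$ on $G'$. The isolated vertices give $\|Q\|_2\ge1$. Splitting according to whether $|Q|\le4\eta n$ gives the rest of \eqref{moments}.

The vertices and hyperedges that are never deleted form a common sub-hypergraph $G''$, to which the same tail bound applies. Thus $\la S\ra_{G'}$ and $\la S\ra_{G''}$ are within $3\eta n$ of $\la S\ra_G$. By (G1) the local magnetizations of $G''$ lie below those of $G$ and of $G'$. Hence $\dW(\rho_G,\rho_{G''})\le3\eta+o(1)$ and $\dW(\rho_{G'},\rho_{G''})\le6\eta+o(1)$.
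\end{proof}

Now we construct the cavity. Fix $r\ge1$, and let $o$ be a uniform vertex of $G=G_{N,n}$, where $|N-n|\le\sqrt n$. Let $U$ be the set of vertices at distance less than $r$ from $o$. The hyperedges meeting $U$ form a block $B=B_r(o)$ with interior $U$. List its boundary vertices in random order as $j_1,\dots,j_d$. Let $G_0$ be $G$ without $U$ and these hyperedges; it is $|B|$-close to $G$.

Given the isomorphism type of $B$, the hypergraph $G_0$ is distributed as $G_{N-|U|,n}$, and $(j_l)$ is an independent uniform tuple of distinct vertices of $G_0$. We write $\E_j$ for the average over this tuple. By the usual comparison with a branching process, $B$ converges in law to $\TT_r$, and $\E e^{t|B|}$ is bounded for each $t$, uniformly in $N$ and $n$.

Quantities belonging to $G_0$ carry an index $0$, and norms refer to $\la\cdot\ra_0$. We evaluate $[\cdot]$ and $w_l$ at $x_l=\la\sigma_{j_l}\ra_0$. The pair $(B,G_0)$ is \emph{admissible} if $|B|\le n^{1/4}$, $\dW(\rho_{G_0},\nu)\le11\eta$, and $G_0$ satisfies \eqref{moments}. Below, $n$ is large, and the constant in $C^{|B|}$ does not depend on $\eta$.

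\begin{lemma}[Cavity expansion]\label{expand}
Let $(B,G_0)$ be admissible. Let $F$ be a function of the two copies of the spins of $G_0$ which does not depend on $(j_l)$. Let $u$ be a function of the two copies of the spins of $B$ with $|u|\le C^{|B|}$; it may depend on $G_0$ and $(j_l)$. Then
\begin{align}
\la uF\ra&=[u]\la F\ra_0+\mathcal E_1,\label{exp1}\\
\la\tau_oF\ra&=\sum_lw_l\la\tau_{j_l}F\ra_0+\mathcal E_2 .\label{exp2}
\end{align}
If $F$ depends on the first copy only, then also
\begin{equation}\label{exp3}
|\la F\ra-\la F\ra_0|\le C^{|B|}\sum_l|\la\tau_{j_l}F\ra_0|+|\mathcal E_2| .
\end{equation}
Here $\mathcal E_1$ and $\mathcal E_2$ denote quantities of modulus at most $C^{|B|}\|F\|_2$ with
$$
\E_j|\mathcal E_1|\le C^{|B|}\|F\|_2\frac{\|Q_0\|_2}n,\qquad
\E_j|\mathcal E_2|\le C^{|B|}\|F\|_2\frac{\|Q_0\|_4^2}{n^2}.
$$
Finally, for every nonnegative function $z$ on the vertices of $G_0$, with average $\bar z$,
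\begin{equation}\label{contract}
\big(\tfrac14\omega_\nu(B)-C^{|B|}\eta\big)\bar z\le\E_j\sum_lw_lz_{j_l}\le\big(\omega_\nu(B)+C^{|B|}\eta\big)\bar z .
\end{equation}
\end{lemma}

\begin{proof}
Average $\prod_{a\in B}(1+\theta_{|a|}\sigma_a)$ over independent interior spins of mean $\tanh h$. The result is a multilinear polynomial $b$ in the boundary spins. Its coefficients are nonnegative and its constant term is at least one, so $b(x)\ge1$ and $\la b\ra_0\ge1$. The same average for two copies, with $u$ inserted, gives a multilinear polynomial $b_u$. We have
$$
\la uF\ra=\frac{\la b_uF\ra_0}{\la b\ra_0^2},\qquad[u]=\frac{b_u(x,x)}{b(x)^2}.
$$

Expand $b$ and $b_u$ in the centered variables $\tilde\sigma_{j_l},\tilde\sigma_{j_l}'$. There are at most $4^d$ monomials, and their coefficients are bounded by $C^{|B|}$ uniformly in $(j_l)$. Suppose that a monomial involves at least one index $l$, respectively at least two. Condition on all the other indices, absorb their factors into $F$, and apply Lemma \ref{abs}. This shows that its contribution is of type $\mathcal E_1$, respectively $\mathcal E_2$. The linear terms of $b$ have mean zero, so replacing $\la b\ra_0$ by $b(x)$ causes an error of both types. This proves \eqref{exp1}.

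For $u=\tau_o$ we have $b_u(y,y')=b(y)b(y')(f_B(y)-f_B(y'))$, which is antisymmetric. Hence the constant term and the coefficients of the monomials $\tilde\sigma_{j_l}\tilde\sigma_{j_l}'$ vanish. The linear part is $b(x)^2\sum_lw_l\tau_{j_l}$, and all other monomials involve at least two indices. This proves \eqref{exp2}. For \eqref{exp3}, expand $b$ in the identity $\la F\ra-\la F\ra_0=\la b\,(F-\la F\ra_0)\ra_0/\la b\ra_0$.

The function $\bar w_l$ is $C^{|B|}$-Lipschitz and does not depend on $x_l$. Given $j_l$, the other indices are within $O(d^2/n)$ in total variation of independent uniform ones. So the conditional mean of $\bar w_l$ given $j_l$ is within $C^{|B|}\eta$ of $\int\bar w_l\,d\nu^{\otimes d}$. Together with \eqref{moebius} this gives \eqref{contract}.
\end{proof}

For a nonnegative function $X(G,o)$ of a rooted hypergraph, let $\overline X(G)$ be its average over the root. With $\nu$ and $\eta$ fixed, write $X\lesssim\beta_n$ if for every $L$ there are $A$ and $C$ such that
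$$
\E\big[\overline X(G_{N,n});\,G_{N,n}\in\G_{L\log n}\big]\le C\beta_n\qquad\text{for all $N$ and all large $n$.}
$$
The sets $\G_\ell$ shrink when $A$ increases or $\eta$ decreases.

\begin{lemma}\label{renew}
Let $0\le X\le n^6$ on hypergraphs with at most $2n$ vertices. Suppose that all admissible pairs satisfy
$$
\E_jX(G,o)\le q(B)\overline X(G_0)+C^{|B|}R(G_0),
$$
where $0\le q(B)\le C^{|B|}$ does not depend on $n$, $\E q(\TT_r)<1$ and $R\lesssim\beta_n$. Then $X\lesssim\beta_n+1/n$.
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ and $\kappa<1$ such that $\E[q(B)e^{\varepsilon|B|}]\le\kappa$ for large $n$. Given $L$, put $\Lambda=(L+7/\varepsilon)\log n$. Take $A$ so large that Lemma \ref{close} and the bound on $R$ apply on $\G_\Lambda$. Let $a(\ell)=\max_N\E[\overline X(G_{N,n});\G_\ell]$. Since $G\in\G_\ell$ implies $G_0\in\G_{\ell+|B|}$, we have for $\ell\le\Lambda$
$$
a(\ell)\le\max_{|N-n|\le\ell}\E\big[q(B)\,a(\ell+|B|);\,\ell+|B|\le\Lambda\big]+C\beta_n+Cn^6e^{\varepsilon(\ell-\Lambda)} .
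$$
The last term accounts for the event $|B|>\Lambda-\ell$. Let $a^*$ be the maximum of $a(\ell)/(\beta_n+n^6e^{\varepsilon(\ell-\Lambda)})$ over integers $0\le\ell\le\Lambda$. Then $a^*\le\kappa a^*+C$. Now take $\ell=\lfloor L\log n\rfloor$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{local}]
Put $\chi_i=\la\sigma_i;S\ra\ge0$ and $S_U=\sum_{i\in U}\sigma_i$. Note that $\overline\chi=\|Q\|_2^2/(2N)$ on a hypergraph with $N$ vertices. Formula \eqref{exp2} with $F=Q_0/2$ gives
\begin{equation}\label{chirec}
\chi_o=\la\sigma_o;S_U\ra+\sum_lw_l\chi^0_{j_l}+\mathcal E_2,\qquad 0\le\la\sigma_o;S_U\ra\le|B| ,
\end{equation}
and by \eqref{moments} we have $\E_j|\mathcal E_2|\le C^{|B|}\eta\,\overline\chi(G_0)$.

\medskip\noindent
\emph{Proof of (i) when $T\nu\ne\nu$.}
Choose a Lipschitz function $g\ge1$ with $\int g\,dT\nu<\int g\,d\nu$. Take $r=1$ and $X=g(m_o)$. By \eqref{exp1} with $F=1$ and \eqref{moments},
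$$
\E_jX\le\int g(f_B)\,d\nu^{\otimes d}+C^{|B|}\eta,\qquad\overline X(G_0)\ge\int g\,d\nu-C\eta .
$$
Let $q(B)$ be the quotient of the two right sides. For small $\eta$ we have $\E q(\TT_1)<1$. Lemma \ref{renew} with $R=0$ gives $X\lesssim1/n$, and the claim follows since $X\ge1$.

\medskip\noindent
\emph{Proof of (i) when $\lambda(\nu)>1$.}
Choose $r$ and $\ell_0$ with $\E[\omega_\nu(\TT_r);|\TT_r|\le\ell_0]>8$. By \eqref{chirec} and \eqref{contract},
$$
\E_j\chi_o\ge\big(\tfrac14\omega_\nu(B)-C^{|B|}\eta\big)_+\,\overline\chi(G_0).
$$
Let $a(\ell)=\sum_N\E[\overline\chi(G_{N,n});\G_\ell]$. If $G_0\in\G_\ell$ and $|B|\le\ell_0$, then $G\in\G_{\ell+\ell_0}$. Sum over $N$ separately for each of the finitely many blocks with $|B|\le\ell_0$. For small $\eta$ and large $A$ and $n$ we get
$$
a(\ell+\ell_0)\ge2a(\ell)\qquad\text{for }\ell\le5\ell_0\log n .
$$
In this range $a\le n^2$, so $a(0)\le1/n$. On $\G_0$ the isolated vertices give $\overline\chi\ge\iota/\cosh^2h$, and (i) follows.

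\medskip\noindent
\emph{Proof of (ii).}
Choose $r$ with $\E\,\omega_\nu(\TT_r)\le1/4$. We apply Lemma \ref{renew} four times, with $q(B)=2\omega_\nu(B)+C^{|B|}\eta$ and $\eta$ so small that $\E q(\TT_r)<1$.

\smallskip
\emph{Step 1: the variance.} By \eqref{chirec} and \eqref{contract}, $\E_j\chi_o\le q(B)\overline\chi(G_0)+|B|$. Hence $\chi_o\lesssim1$, that is, $\|Q\|_2^2\lesssim n$.

\smallskip
\emph{Step 2: the fourth moment.} Let $X=\la\tau_oQ^3\ra$. It is nonnegative by (G3), and $\overline X=\la Q^4\ra/N$. We have $|Q^3-Q_0^3|\le C|B|^3(Q_0^2+1)$ and $\la Q_0^2\ra\le C^{|B|}\|Q_0\|_2^2$. Apply \eqref{exp2} with $F=Q_0^3$. By \eqref{moments} its remainder satisfies $\E_j|\mathcal E_2|\le C^{|B|}\eta\,\overline X(G_0)$. Thus
$$
\E_jX\le q(B)\overline X(G_0)+C^{|B|}\|Q_0\|_2^2 ,
$$
and $X\lesssim n$. In other words,
$$
M:=1+\|Q\|_4^4/n^2\lesssim1 .
$$

\smallskip
\emph{Step 3: the local susceptibility.} In \eqref{chirec} we have $\E_j|\mathcal E_2|^2\le C^{|B|}\|Q_0\|_2^2\|Q_0\|_4^2/n^2\le C^{|B|}M_0$. Since $w_l\le1$,
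$$
\E_j\Big(\sum_lw_l\chi_{j_l}^0\Big)^2\le\E_j\sum_lw_l(\chi_{j_l}^0)^2+2d^2\,\overline\chi(G_0)^2 .
$$
As $\overline\chi(G_0)^2\le CM_0$, it follows that
\begin{equation}\label{chisq}
\E_j\chi_o^2\le q(B)\overline{\chi^2}(G_0)+C^{|B|}M_0 ,
\end{equation}
and so $\chi_o^2\lesssim1$.

\smallskip
\emph{Step 4: Stein's identity.} Let $S^\circ$ be the sum of the non-isolated spins. Put $\chi_i^\circ=\la\sigma_i;S^\circ\ra\in[0,\chi_i]$. For $0\le t\le1$ put $\varphi=\la e^{\ii tS^\circ}\ra$ and
$$
D_i=\la\tau_ie^{\ii tS^\circ}\ra-\ii t\chi_i^\circ\varphi .
$$
The quantity in Lemma \ref{stein} is $\mathcal D(t)=|\sum_iD_i|$. We claim that, uniformly in $t$,
\begin{equation}\label{defect}
|D_o|\lesssim\beta:=t^2+1/n .
\end{equation}

Write $S^\circ=S_0^\circ+s$. Here $s$ is a sum of spins of $B$; it includes the boundary spins that are isolated in $G_0$. Put $F=e^{\ii tS_0^\circ}$. In this step, $O(y)$ denotes a term whose modulus has $\E_j$-average at most $C^{|B|}M_0\,y$. Expanding $e^{\ii ts}$ and using \eqref{exp2} and \eqref{exp1}, we get
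$$
\la\tau_oe^{\ii tS^\circ}\ra=\la\tau_oF\ra+\ii t\la\tau_osF\ra+O(t^2)
=\sum_lw_l\la\tau_{j_l}F\ra_0+\ii t[\tau_os]\varphi_0+O(\beta).
$$
The same two formulas, applied to the functions $S_0^\circ-\la S_0^\circ\ra_0$ and $1$, give
$$
\chi_o^\circ=\sum_lw_l\chi_{j_l}^{\circ,0}+[\tau_os]+O(n^{-1/2}).
$$
When we form $D_o$, the terms containing $[\tau_os]$ cancel:
\begin{equation}\label{Drec}
D_o=\sum_lw_lD_{j_l}^0+\ii t\chi_o^\circ(\varphi_0-\varphi)+O(\beta).
\end{equation}

It remains to bound the middle term. The number $y_i=|\la\tau_iF\ra_0|$ satisfies $y_i\le1$ and $y_i\le|D_i^0|+t\chi_i^0$. Hence $y_i^2\le2|D_i^0|+t^2(\chi_i^0)^2$. Since $|\varphi-\la F\ra|\le Ct|B|$, inequality \eqref{exp3} gives
$$
\E_j|\varphi-\varphi_0|^2\le C^{|B|}\Big(\overline{|D|}(G_0)+t^2\overline{\chi^2}(G_0)+\beta M_0\Big).
$$
Now use $t\chi_o^\circ|\varphi-\varphi_0|\le\eta|\varphi-\varphi_0|^2+t^2\chi_o^2/\eta$ in \eqref{Drec}, together with \eqref{contract} and \eqref{chisq}. We obtain
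$$
\E_j|D_o|\le q(B)\overline{|D|}(G_0)+C^{|B|}\frac\beta\eta\Big(M_0+\overline{\chi^2}(G_0)\Big).
$$
Steps 2 and 3 and Lemma \ref{renew} yield \eqref{defect}. None of the constants depends on $t$.

Thus $\E[\mathcal D(t);\G_0]\le C(nt^2+1)$, and Lemma \ref{stein} gives
\[
\E[\dK(W_n,\NN);\G_0]\le\frac C{\sqrt n}+C\int_0^1(nt^2+1)e^{-cnt^2}dt\le\frac{C'}{\sqrt n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{coex}, part (2)]
Proposition \ref{local} applies to every $\nu\in\mathcal M$. Cover $\mathcal M$ by finitely many of the resulting balls and use \eqref{pure} for each of them.
\end{proof}

Applied to the complement of a neighbourhood of the fixed points, the same covering argument shows that at every parameter
\begin{equation}\label{selfcons}
\dW\big(\rho_{G_n},\{\nu:T\nu=\nu\}\big)\to0\quad\text{in probability.}
\end{equation}
For Theorem \ref{BE} we must decide which fixed point occurs. Its proof is therefore given in Sections 5 and 6.

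\section{The pressure and concentration of the magnetization}

Let $I(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u)$. Write $Z_G(y)$ for the partition function with field $y_i$ at the vertex $i$, and for $u\in[0,1)^N$ put
$$
\Cp_G(u)=\inf_{y\ge0}\big\{\log Z_G(y)-y\cdot u\big\}+\sum_iI(u_i).
$$
For an isolated vertex this is $0$. For a single $k$-edge it equals
$$
V_k(u)=\inf_{x\in[0,1)^k}\Big\{\log(1+\theta_kx_1\cdots x_k)+\sum_lH(u_l|x_l)\Big\},
$$
where $H(u|x)$ is the relative entropy of a spin of mean $u$ with respect to one of mean $x$. The function $V_k$ takes values in $[0,\log2]$. It is continuous on $[0,1)^k$, because locally the infimum can be restricted to a compact set.

\begin{lemma}[Bethe lower bound]\label{bethe}
For every hypergraph $G$, every $y\ge0$ and every $u\in[0,1)^N$,
$$
\log Z_G(y)\ge\mathcal F_G(u;y):=\sum_i\big(y_iu_i-I(u_i)\big)+\sum_{a\in G}V_{|a|}\big((u_i)_{i\in a}\big).
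$$
\end{lemma}

\begin{proof}
Any $G$ arises from disjoint hyperedges and isolated vertices by identifying vertices two at a time. So it suffices to show that $\Cp$ does not decrease when two vertices carrying the same value $u$ are identified. Fix nonnegative fields on the glued hypergraph, and give the field of the glued vertex to one of its two parts. Let $\la\cdot\ra$ be the ferromagnet before gluing, and let $\alpha,\alpha'$ be the two spins. Gluing multiplies the partition function by $\la1+\alpha\alpha'\ra$. We must therefore find $v,v'\ge0$ such that, with $z=v+v'$,
\begin{equation}\label{glue}
\frac{\la1+\alpha\alpha'\ra}{\la e^{v\alpha+v'\alpha'}\ra}\ge e^{I(u)-uz}.
\end{equation}

Let $(v,v')$ minimize $\log\la e^{v\alpha+v'\alpha'}\ra-uz$ over $[0,\infty)^2$; a minimizer exists since $u<1$. The tilted measure is a ferromagnet. Its means $a,a'$ are at least $u$, with $a=u$ if $v>0$ and $a'=u$ if $v'>0$. By (G1) for the tilted measure, the left side of \eqref{glue} is at least
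$$
\tfrac12\big[(1+a)(1+a')e^{-z}+(1-a)(1-a')e^z\big].
$$
Replacing $a$ and $a'$ by $u$ does not increase this expression. This is clear if $v$ and $v'$ are both positive or both zero. If $v>0=v'$, the coefficient of $a'$ is $\la\alpha\ra/\la e^{v\alpha}\ra\ge0$, and the last case is symmetric. Finally, $\frac12[(1+u)^2e^{-z}+(1-u)^2e^z]\ge e^{I(u)-uz}$ by Jensen's inequality with weights $(1\pm u)/2$.
\end{proof}

\begin{remark}
The Bethe lower bound for these models is stated by Ruozzi \cite[Theorem 5.6]{Ru}. His argument uses the assertion \cite[Lemma 5.5]{Ru} that an $M$-fold cover has at least $M$ times the rank over $\mathbb F_2$, which can fail. The matrix with rows $(1,1,0)$, $(1,1,1)$, $(0,1,1)$ has rank $3$. Its cover with block rows $(1,\Pi,0)$, $(1,1,\Pi^2)$, $(0,1,1)$, where $\Pi$ is a $3$-cycle, has rank $7$. We have therefore given a direct proof. It is modelled on the capacity arguments of Straszak and Vishnoi \cite{SV}.
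\end{remark}

Let $d_+(\nu,\nu')$ be the minimum of $\E(X-X')_+$ over couplings of $\nu$ and $\nu'$. It satisfies the triangle inequality and vanishes exactly when $\nu\preceq\nu'$. Moreover $\dW(\nu,\nu')=2d_+(\nu,\nu')+m(\nu')-m(\nu)$.

\begin{lemma}\label{trial}
Let $\pi$ be a phase and $\varepsilon>0$. With probability $1-O(1/n)$ there is $u\in[0,1)^n$, with empirical law $\rho_u$, such that $\mathcal F_{G_n}(u;h)\ge n(P-\varepsilon)$ and $d_+(\pi,\rho_u)\le\varepsilon$.
\end{lemma}

\begin{proof}
First let $\nu$ be any stable fixed point. Put $u_i=g(B_r(i))$, with $g$ as in \eqref{endog}. We show that, for large $r$, with probability $1-O(1/n)$,
\begin{equation}\label{trialstable}
|\mathcal F_{G_n}(u;h)/n-\Phi(\nu)|\le\varepsilon/2,\qquad\dW(\rho_u,\nu)\le\varepsilon .
\end{equation}
Both statements concern local sums, so it suffices to compute the limits of the means as $n\to\infty$ and then $r\to\infty$.

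By \eqref{endog}, the value of $u$ at a uniform vertex converges in law to $X_o=\tanh(h+\sum_a\artanh Y_a)$, which has law $\nu$. A uniform $k$-edge joins $k$ asymptotically independent trees. Seen from one of its vertices, this is the Galton--Watson tree biased by the number of $k$-edges at the root. So \eqref{endog} and Cauchy--Schwarz show that the values of $u$ on it converge in law to $(U_1,\dots,U_k)$, the magnetizations of a single $k$-edge with a priori means $X_1,\dots,X_k$. By convexity in $y_l=\artanh x_l$, the infimum defining $V_k(U_1,\dots,U_k)$ is attained at $x=X$. With $\psi_k=\E\log(1+\theta_kX_1\cdots X_k)$, the limit of $\E\mathcal F/n$ is thus
$$
\E[hX_o-I(X_o)]+\sum_k\frac{c_k}k\big(\psi_k+k\,\E H(U_1|X_1)\big).
$$

Let $\mathsf E_v$ denote the average over a spin $\sigma$ of mean $v$. With $Y=\theta_kX_2\cdots X_k$ we have $H(U_1|X_1)=\mathsf E_{U_1}\log(1+\sigma Y)-\log(1+X_1Y)$. By the Mecke formula the limit becomes
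$$
\E\Big[hX_o-I(X_o)+\sum_a\mathsf E_{X_o}\log(1+\sigma Y_a)\Big]-\sum_kc_k\frac{k-1}k\psi_k .
$$
This equals $\Phi(\nu)$, by the Gibbs variational identity for one spin. So \eqref{trialstable} holds.

For a phase $\pi$ and $s>0$, let $\pi_s=\lim_rT_{h+s}^r\pi\succeq\pi$. This family increases with $s$, and $\Phi_{h+s}(\pi_s)\ge\Phi_{h+s}(\pi)\ge P$ by Lemma \ref{ascent}. By Lemma \ref{aestable}, $\pi_s$ is stable for some $s<\varepsilon/2$. Apply \eqref{trialstable} to $\pi_s$ at the field $h+s$, and note that $\mathcal F(u;h)\ge\mathcal F(u;h+s)-sn$.
\end{proof}

\begin{proposition}\label{pressure}
At every parameter, $\frac1n\E\log Z_{G_n}\to P$.
\end{proposition}

\begin{proof}
The lower bound follows from Lemmas \ref{bethe} and \ref{trial} and $Z\ge1$. For the upper bound we use the scheme of Aizenman, Sims and Starr \cite{ASS}. Let $G'=G_{n,n+1}$. We obtain $G_{n+1}$ from $G'$ by adding a vertex with its hyperedges. We obtain $G_n$ from $G'$ by adding, for each $k$, a Poisson number of uniform $k$-tuples with mean $c_k(k-1)/k+o(1)$.

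By \eqref{pure} and Lemma \ref{close}, both $\dW(\rho_{G'},\rho_{G_n})$ and the value of $\|Q\|_2/n$ on $G'$ tend to zero in probability. By Lemma \ref{abs}, any fixed number of uniformly chosen spins of $G'$ are then asymptotically independent under the Gibbs measure. The logarithms of $Z_{G_{n+1}}/Z_{G'}$ and $Z_{G_n}/Z_{G'}$ lie between $0$ and $h$ plus the number of added hyperedges, so they are uniformly integrable. Up to $o(1)$, their means are therefore those of the two terms of $\Phi(\rho_{G'})$. Hence
$$
\E\log Z_{G_{n+1}}-\E\log Z_{G_n}=\E\,\Phi(\rho_{G_n})+o(1).
$$
By \eqref{selfcons} the right side is at most $P+o(1)$. Now sum over $n$.
\end{proof}

It follows that $P$ is Lipschitz and nondecreasing in $c_k$, $\theta_k$ and $h$, and convex in $h$. By continuity of $P$, limits of phases along convergent parameters are phases. By \eqref{deriv}, \eqref{envelope} and the convexity of $\Phi$ in $h$, every phase $\pi$ satisfies
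\begin{equation}\label{subgrad}
P(h')\ge P(h)+m(\pi)(h'-h)\qquad(h'\ge0).
\end{equation}
Let $\pi^+$ be a phase of largest mean. Applying \eqref{subgrad} at $h$ and at $h+s$, and letting $s\downarrow0$, we see that the right derivative of $P$ at $h$ is $m(\pi^+)$. Let $\rho^s$ be the empirical law of the local magnetizations of $G_n$ at the field $h+s$.

\begin{lemma}\label{greatest}
For every $\eta>0$ and all small $s>0$ we have $\PP(\dW(\rho^s,\pi^+)>\eta)=O(1/n)$. Every phase $\pi$ satisfies $\pi\preceq\pi^+$, and $\pi^+$ increases with $\theta_3$.
\end{lemma}

\begin{proof}
Take $u$ from Lemma \ref{trial} for a phase $\pi$, and let $\mathcal I=\{i:u_i>m_i(h+s)\}$. Lemma \ref{bethe} and (G1) give
$$
\mathcal F(u;h)+s\sum_{i\in\mathcal I}u_i\le\log Z(h+s1_{\mathcal I})\le\log Z(h)+s\sum_{i\in\mathcal I}m_i(h+s).
$$
With probability $1-O(1/n)$ we have $\log Z(h)\le n(P+\varepsilon)$, and then $d_+(\pi,\rho^s)\le\varepsilon+2\varepsilon/s$. Here $\varepsilon$ is arbitrary. By convexity,
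$$
m(\rho^s)\le\frac{\log Z(h+2s)-\log Z(h+s)}{sn}.
$$
For small $s$ this is at most $m(\pi^+)+\eta/2$ with probability $1-O(1/n)$. Taking $\pi=\pi^+$ proves the first claim. For general $\pi$ the triangle inequality then gives $d_+(\pi,\pi^+)=0$. The last claim holds because $\rho^s$ increases with $\theta_3$, by (G1).
\end{proof}

\begin{theorem}[Concentration of the magnetization]\label{LLN}
Suppose that there is only one phase $\pi$. For every $\eta>0$ there is $c>0$ such that, with probability $1-O(1/n)$,
$$
\la1_{\{|S-nm(\pi)|>\eta n\}}\ra\le e^{-cn}\qquad\text{and}\qquad\dW(\rho_{G_n},\pi)<\eta .
$$
\end{theorem}

\begin{proof}
Put $m=m(\pi)$. We know that $P(h+s)=P(h)+sm+o(s)$ as $s\downarrow0$. We need the corresponding upper bound at $h-s$, which may be negative.

Let $c_3''=c_3-\sqrt s$. Integrate the first inequality of \eqref{round} over $[c_3'',c_3]$ and use $|R_s|\le2sn$. This gives a value $c_3'$ in that interval, depending on $n$, at which $\E\Delta_s\le Cs^{1/6}$. Both $\E R_s$ and $\E\la S\ra_{h+s}$ increase with $c_3$. Hence
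$$
\frac{\E_{c_3}R_s}{2sn}\ge\frac{\E_{c_3'}R_s}{2sn}\ge\frac{\E_{c_3'}\la S\ra_{h-s}}n\ge\frac{\E_{c_3''}\la S\ra_{h+s}}n-Cs^{1/6}.
$$
By convexity and \eqref{subgrad}, the lower limit of the last fraction is at least the mean of a phase at $(c_3'',h)$. This mean tends to $m$ as $s\downarrow0$. Therefore
$$
\limsup_n\tfrac1n\E\log Z_{G_n}(h\pm s)\le P(h)\pm sm+o(s).
$$
Fix a small $s$. The first claim follows from $\Var\log Z=O(n)$ and Chernoff's bound. The second follows from the first and Lemma \ref{greatest}, because $\rho_{G_n}\preceq\rho^s$ and both means are close to $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{BE}, part (1)]
By Theorem \ref{LLN}, $\PP(G_n\notin\G_0(\pi,\eta,A))=O(1/n)$ for all $\eta$ and $A$. So Proposition \ref{local}(ii) gives the upper bound. Theorem \ref{LLN} also gives the limits of $\rho_{G_n}$ and $\la S\ra/n$.

For the variance, apply \eqref{chirec} and \eqref{exp1} with an arbitrary depth $r$. The bounds of Steps 1 and 2 remain valid, with the same constants, when $\eta$ is decreased. By Step 2 the remainders have mean $O(n^{-1/2})$ on $\G_0$. With \eqref{contract} we obtain
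$$
\E\big[\,|\chi_o-[\sigma_o;S_U]_x|\,;\G_0\big]\le C\lambda^r+C_r\eta+o(1).
$$
Moreover $(B,x)$ converges in law to $(\TT_r,X)$, where $X$ has independent coordinates of law $\pi$.

On the tree, $[\sigma_o;S_U]_X=\sum_{v\in U}(1-X_v^2)\,\partial X_o/\partial X_v$, where $X_v$ is the value of the cavity recursion at $v$. Generation $r'$ contributes at most $4\lambda^{r'}$ in mean, and the total mean tends to $\chi(\pi)$. The contribution of the first $r_1$ generations is at most $|\TT_{r_1}|$ and is a continuous function of the values in generation $r_1$. By \eqref{endog}, each of these values is within $16\lambda^{r-r_1}$ in $L^1$ of a function of $\TT_r$. Hence, with $\Gamma(B)=\int[\sigma_o;S_U]_x\,\pi^{\otimes d}(dx)$,
$$
\E\,\big|[\sigma_o;S_U]_X-\Gamma(\TT_r)\big|\to0\qquad(r\to\infty).
$$
So $\la S;S\ra/n=\frac1n\sum_i\chi_i$ is approximated in probability by $\frac1n\sum_i\Gamma(B_r(i))$. This normalized local sum converges to $\E\,\Gamma(\TT_r)$. Letting $\eta\downarrow0$ and then $r\to\infty$ gives the limit $\chi(\pi)$.

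Finally, $S$ is integer valued. If its variance is at most $Cn$, Chebyshev's inequality shows that it has an atom of mass at least $c/\sqrt n$. The Kolmogorov distance to a continuous law is at least half of this mass, which proves the lower bound.
\end{proof}

\section{The phase diagram of the dilute cubic model}

For $h=0$ only two-body edges contribute to the linearization at $\delta_0$. Thus $\lambda(\delta_0)=c_2\theta_2$, and $\chi(\delta_0)=(1-c_2\theta_2)^{-1}$ when $c_2\theta_2<1$.

\begin{lemma}\label{first}
If $h=0$ and $\delta_0$ is a phase, then $c_2\theta_2<1$.
\end{lemma}

\begin{proof}
We show that $c_2\theta_2\ge1$ implies $P>0$. By monotonicity we may assume that $c_2\theta_2=1$ and $\theta_k=0$ for $k\ge4$. Let $\theta$ be the given value of $\theta_3$, and consider $\theta_3\in[\theta/2,\theta]$ and $h>0$. Let $X=\tanh(h+\sum_a\artanh Y_a)$ have the law of a fixed point. Its mean satisfies $m\ge\tanh h>0$. With $\Sigma=\tanh h+\sum_aY_a$ we have
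$$
\Sigma-\Sigma^3/3\le X\le\Sigma,\qquad\E\Sigma=\tanh h+m+c_3\theta_3m^2\le Cm .
$$

For $j=2,3$, the $j$th cumulant of $\Sigma$ is $(\theta_2^{j-1}+c_3\theta_3^j\E X^j)\E X^j$. If $m$ is small, this is at most $\vartheta\,\E\Sigma^j$ with a fixed $\vartheta<1$. It follows that $\E\Sigma^2\le Cm^2$, and then that $\E\Sigma^3\le Cm^3$. Hence $m\ge m+c_3\theta_3m^2-Cm^3$. So every fixed point has $m\ge m_0$, with $m_0>0$ independent of $h$ and $\theta_3$.

By \eqref{deriv} and \eqref{envelope}, $\partial_{\theta_3}P\ge c_3m_0^3/6$ almost everywhere. Integrate over $[\theta/2,\theta]$, use $P\ge0$, and let $h\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{BE}, part (2)]
Let a parameter be regular with phase $\pi$, and choose $r$ with $\E\,\omega_\pi(\TT_r)<1$. By \eqref{hybrid} and continuity, $T^r$ is a strict contraction for $\dW$ on a neighbourhood of $\pi$, for all nearby parameters. The phases at nearby parameters lie in this neighbourhood. So they are unique, and they are stable by Lemma \ref{lambda}. This proves openness.

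Now vary only $\theta_3$. At almost every value $P$ is differentiable. There \eqref{envelope} forces $\partial_{\theta_3}\Phi(\pi)=\partial_{\theta_3}P$ for every phase $\pi$. The expression for $\partial_{\theta_3}\Phi$ in \eqref{deriv} is strictly increasing in the stochastic order, and $\pi\preceq\pi^+$. Hence $\pi^+$ is the only phase. By Lemmas \ref{greatest} and \ref{aestable}, it is stable or equal to $\delta_0$ for almost every $\theta_3$. In the second case it is stable by Lemma \ref{first}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cubic}]
Proof of part {\bf (1):} The first claim is Lemma \ref{first}. If a point of $\mathcal R$ has a phase other than $\delta_0$, then \eqref{deriv} and \eqref{envelope} give $P>0$ for slightly larger $K$. So that point lies on $\gamma$.

\medskip\noindent
Proof of part {\bf (2):} Subadditivity of $\tanh$ gives $m\le c_2\theta_2m+c_3\theta_3m^2$ for the mean of any fixed point. So every fixed point other than $\delta_0$ has $m\ge(1-c_2\theta_2)/(c_3\theta_3)$. A point of $\gamma$ belongs to the closed set $\mathcal R$ and is a limit of points with $P>0$. A limit of their phases is the required second phase. If $c_3\tanh K<1$, the same inequality shows that $(K,0)\in\mathcal R$. If also $c_2>1$, then $(K,J)\notin\mathcal R$ for large $J$ by part (1), so $(K,J)\in\gamma$ for some $J$.

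\medskip\noindent
Proof of part {\bf (3):} Suppose that the claim fails along a sequence of parameters with $c_2,c_3\to\infty$. We may assume that $c_3K\to\bar K>0$ and $c_2J\to\bar J\in[0,1]$. Put
$$
\phi(u)=I(u)-\frac{\bar K}3u^3-\frac{\bar J}2u^2 .
$$

Consider fixed points $\nu$ along the sequence with $m(\nu)\to m$. The sum $\sum_a\artanh Y_a$ converges in $L^2$ to $\bar Jm+\bar Km^2$. Therefore $\nu\to\delta_m$, $\phi'(m)=0$ and $\Phi(\nu)\to-\phi(m)$. By the Mecke formula, $\kappa_r(\nu)$ is a sum over the sizes $k$ of the $r$ hyperedges along one path. Each hyperedge contributes a weight $c_k(k-1)$ and a derivative $(1-X_v^2)\theta_k(1-Y_a^2)^{-1}\prod X$. Here $v$ is its parent vertex, and the product is over its $k-2$ children off the path. All the values $X$ tend to $m$ in probability, so $\kappa_r(\nu)\to[(1-m^2)(\bar J+2\bar Km)]^r$. Lemma \ref{lambda} now gives
$$
\lambda(\nu)\to(1-m^2)(\bar J+2\bar Km)=1-(1-m^2)\phi''(m).
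$$
The marginal fixed points thus produce a multiple zero of $\phi'$.

On the other hand, the Gibbs variational principle with product measures gives $0=P\ge-\phi(u)-o(1)$. So $\phi\ge0$ on $[0,1)$, and since $\bar K>0$ this forces $\bar J<1$. The second phases from part (2) then yield $m_1>0$ with $\phi(m_1)=\phi'(m_1)=0$. Also $\phi(0)=\phi'(0)=0$, so by Rolle's theorem $\phi'$ has three distinct zeros. Since $\phi''''>0$ on $(-1,1)$, the function $\phi'$ has at most three zeros counted with multiplicity. All its zeros are therefore simple, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ASS} M. Aizenman, R. Sims and S. L. Starr, \emph{Extended variational principle for the Sherrington--Kirkpatrick spin-glass model}, Phys. Rev. B 68 (2003), 214403.

\bibitem{AW} M. Aizenman and J. Wehr, \emph{Rounding effects of quenched randomness on first-order phase transitions}, Comm. Math. Phys. 130 (1990).

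\bibitem{AB} D. Aldous and A. Bandyopadhyay, \emph{A survey of max-type recursive distributional equations}, Ann. Appl. Probab. 15 (2005).

\bibitem{ADS} F. Apostel, H. D\"oring and K. Schubert, \emph{Fine asymptotics of the magnetization of the annealed dilute Curie--Weiss model}, arXiv:2603.09672.

\bibitem{BCM} J. Barbier, C. L. Chan and N. Macris, \emph{Concentration of multi-overlaps for random ferromagnetic spin models}, arXiv:1901.06521.

\bibitem{CD} V. H. Can and V. T. Dang, \emph{Phase diagram and fluctuations in the cubic mean field Ising model}, arXiv:2610.25653.

\bibitem{Ch} S. Chatterjee, \emph{Spin glasses and Stein's method}, Probab. Theory Related Fields 148 (2010).

\bibitem{CMO} P. Contucci, E. Mingione and G. Osabutey, \emph{Limit theorems for the cubic mean-field Ising model}, Ann. Henri Poincar\'e 25 (2024).

\bibitem{DeM} N. Deb and S. Mukherjee, \emph{Fluctuations in mean-field Ising models}, Ann. Appl. Probab. 33 (2023).

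\bibitem{DM} A. Dembo and A. Montanari, \emph{Ising models on locally tree-like graphs}, Ann. Appl. Probab. 20 (2010).

\bibitem{Ei24} P. Eichelsbacher, \emph{Stein's method and a cubic mean-field model}, arXiv:2404.07587.

\bibitem{Ei26} P. Eichelsbacher, \emph{Stein's method for the annealed dilute Curie--Weiss model: Berry--Esseen bounds and a critical crossover}, arXiv:2611.35794.

\bibitem{FXZ} X. Fang, Y. Xie and Y.-K. Zhao, \emph{Central limit theorem for high temperature spin models via martingale embedding}, arXiv:2511.06196.

\bibitem{Fe} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.

\bibitem{FMRWZ} S. Franz, M. M\'ezard, F. Ricci-Tersenghi, M. Weigt and R. Zecchina, \emph{A ferromagnet with a glass transition}, Europhys. Lett. 55 (2001).

\bibitem{GGHP} C. Giardin\`a, C. Giberti, R. van der Hofstad and M. L. Prioriello, \emph{Quenched central limit theorems for the Ising model on random graphs}, J. Stat. Phys. 160 (2015).

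\bibitem{Gi} J. Ginibre, \emph{General formulation of Griffiths' inequalities}, Comm. Math. Phys. 16 (1970).

\bibitem{KLS} Z. Kabluchko, M. L\"owe and K. Schubert, \emph{Fluctuations of the magnetization for Ising models on dense Erd\H{o}s--R\'enyi random graphs}, J. Stat. Phys. 177 (2019).

\bibitem{KS} D. G. Kelly and S. Sherman, \emph{General Griffiths' inequalities on correlations in Ising ferromagnets}, J. Math. Phys. 9 (1968).

\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.

\bibitem{LPRS} J. L. Lebowitz, B. Pittel, D. Ruelle and E. R. Speer, \emph{Central limit theorems, Lee--Yang zeros, and graph-counting polynomials}, J. Combin. Theory Ser. A 141 (2016).

\bibitem{PS} K.-I. Prodromidis and A. Sly, \emph{Distribution of the magnetization of the critical Ising model on sparse random graphs}, arXiv:2603.28702.

\bibitem{Ru} N. Ruozzi, \emph{Beyond log-supermodularity: lower bounds and the Bethe partition function}, arXiv:1309.6859.

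\bibitem{Stein} C. Stein, \emph{Approximate Computation of Expectations}, IMS Lecture Notes 7, 1986.

\bibitem{SV} D. Straszak and N. K. Vishnoi, \emph{Belief propagation, Bethe approximation and polynomials}, IEEE Trans. Inform. Theory 65 (2019).

\bibitem{Ti} A. N. Tikhomirov, \emph{On the convergence rate in the central limit theorem for weakly dependent random variables}, Theory Probab. Appl. 25 (1980).

\end{thebibliography}

\end{document}
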